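# A SHORT PROOF OF THE CONVERGENCE ESTIMATES FOR RESTARTED KRYLOV SUBSPACE EIGENSOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetric and positive definite eigenvalue problems, Neymeyr and Zhou (2016) proved three statements on one step of the restarted Krylov subspace iteration. The Rayleigh quotient improves strictly unless the Krylov subspace is invariant. A Chebyshev type Ritz value estimate holds between any two consecutive eigenvalues. A sharp Ritz vector estimate holds if the iterate is not orthogonal to the target eigenspace.

This paper gives a short proof of all three statements, including the sharpness. The Ritz value estimate follows from the sign of a single sum. The Ritz vector estimate follows by comparing the Ritz vector with a shifted power iterate in a basis of Ritz vectors. This comparison replaces the auxiliary subspace and the ellipsoid geometry of the original proof.

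**Key words.** Krylov subspace, Rayleigh-Ritz procedure, restarted Lanczos method, Ritz vector, shifted power method.

## 1. Introduction

Finite element discretizations of self-adjoint elliptic operators lead to eigenvalue problems

$$Ax=\lambda Mx \tag{1.1}$$

with large symmetric and positive definite matrices $A,M\in\mathbb R^{n\times n}$. Let $\lambda_1<\dots<\lambda_m$ be the distinct eigenvalues, of any multiplicities. The smallest one is the minimum of the Rayleigh quotient $\rho(x)=(x,Ax)/(x,Mx)$, and so it can be approximated by minimizing $\rho$ over a sequence of small subspaces.

### 1.1. Restarted Krylov subspace iterations

Fix $k\ge2$. One step of the iteration considered here replaces $x\neq0$ by a minimizer $x'$ of $\rho$ in

$$\operatorname{span}\{x,\,A^{-1}Mx,\dots,(A^{-1}M)^{k-1}x\}. \tag{1.2}$$

The case $k=2$ is steepest descent in the $A$ inner product. A useful estimate for such a step measures the errors of $x$ and $x'$ in the same way, because it can then be applied repeatedly.

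### 1.2. Transformation to standard form

As in [7], put $H=A^{-1/2}MA^{-1/2}$ and $y=A^{1/2}x$. Then $H$ has the distinct eigenvalues $\mu_j=1/\lambda_j$, with eigenspaces $\mathcal W_j$, and its Rayleigh quotient is $\mu(y)=(y,Hy)/(y,y)=1/\rho(x)$. The $M$ inner product becomes $(u,v)_H=(u,Hv)$, with norm $\|\cdot\|_H$ and angles $\angle_H$. The subspace (1.2) becomes

$$\mathcal K=\operatorname{span}\{y,Hy,\dots,H^{k-1}y\}, \tag{1.3}$$

and $y'=A^{1/2}x'$ is a Ritz vector for the largest Ritz value of $H$ in $\mathcal K$.

### 1.3. Aim and outline

Our aim is a simpler proof of the main theorem of Neymeyr and Zhou [7, Theorem 3.1]. Section 2 discusses earlier work and collects the classical facts that are needed. Section 3 states and proves the theorem. Section 4 illustrates the central comparison by a small example.

## 2. Known results on Ritz pairs in Krylov subspaces

The estimates of Kaniel, Saad and Parlett [2, 9, 8] bound Ritz value errors, and angles between eigenvectors and $\mathcal K$, in terms of initial angles. They cannot be chained directly over restarts. Knyazev [3, §§1.1, 1.4], [4] gave a Ritz value estimate that can be chained, namely (3.2) below for $i=1$. For $k=2$, the sharp estimate of the Euclidean angle is due to Knyazev and Skorokhodov [5]; see also [6] for this case of the theorem. Neymeyr and Zhou [7] treated arbitrary $k$ and $i$, and they later sharpened the Ritz value estimate [11].

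In [7], the Ritz value estimate is derived from a lemma on re-weighted eigenvector expansions, which is applied three times. The Ritz vector estimate takes most of the work. The problem is projected to the sum of $\mathcal K$ and the span of an eigenvector, and the Ritz values of the two subspaces are shown to interlace strictly. A level set of the Rayleigh quotient is then represented by an ellipsoid, and $\mathcal K$ by a tangent hyperplane. We know of no simpler earlier proof for general $k$. None of these steps is needed below.

### 2.1. Two expansions of a Krylov vector

Write $y=w_1+\dots+w_m$ with $w_j\in\mathcal W_j$. Let $P$ be the orthogonal projector onto $\mathcal K$ and let $d=\dim\mathcal K$. The Ritz values $\theta_1\ge\dots\ge\theta_d$ are the eigenvalues of the symmetric operator $PH$ on $\mathcal K$. Expansion in an orthogonal eigenbasis of this operator gives $y=v_1+\dots+v_d$ with $PHv_j=\theta_jv_j$. Some $w_j$ or $v_j$ are allowed to vanish.

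For $\ell<k$ we have $H^\ell y\in\mathcal K$, and so $H^\ell y=(PH)^\ell y$ by induction. Every real polynomial $f$ of degree less than $k$ therefore satisfies

$$f(H)y=\sum_{j=1}^m f(\mu_j)\,w_j=\sum_{j=1}^d f(\theta_j)\,v_j. \tag{2.1}$$

Within each sum the terms are both orthogonal and $H$-orthogonal. For the second sum this holds because $(v_i,Hv_j)=(v_i,PHv_j)=\theta_j(v_i,v_j)$. Formula (2.1) is the classical identity that links the Lanczos method with Gauss quadrature [1, 8].

### 2.2. Two textbook facts

The proof uses the following results, see [8].

*Cauchy's interlacing theorem.* If a symmetric operator on an $N$-dimensional Euclidean space has the eigenvalues $\beta_1\ge\dots\ge\beta_N$, then its Ritz values in a $d$-dimensional subspace satisfy $\beta_j\ge\theta_j\ge\beta_{N-d+j}$ for $j=1,\dots,d$.

*Chebyshev polynomials.* For $k\geq 2$, the Chebyshev polynomial $T_{k-1}$ satisfies $|T_{k-1}|\le1$ on $[-1,1]$ and increases on $[1,\infty)$ from $T_{k-1}(1)=1$.

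## 3. A short proof of the estimates for the restarted Krylov iteration

**Theorem 3.1** (Neymeyr and Zhou [7]). *Let $H\in\mathbb R^{n\times n}$ be symmetric and positive definite with distinct eigenvalues $\mu_1>\dots>\mu_m$ of any multiplicities. For $y\ne0$ and $k\ge2$, let $y'$ be a Ritz vector for the largest Ritz value of $H$ in the subspace $\mathcal K$ of (1.3).*

*(i) Unless $\mathcal K$ is $H$-invariant,*

$$\mu(y')>\mu(y). \tag{3.1}$$

*(ii) For $\mu_{i+1}<\mu(y)<\mu_i$ and $\gamma_i=(\mu_i-\mu_{i+1})/(\mu_{i+1}-\mu_m)$,*

$$\frac{\mu_i-\mu(y')}{\mu(y')-\mu_{i+1}}\le T_{k-1}^{-2}(1+2\gamma_i)\,\frac{\mu_i-\mu(y)}{\mu(y)-\mu_{i+1}}. \tag{3.2}$$

*(iii) For $y$ not $H$-orthogonal to $\mathcal W_1$,*

$$\tan\angle_H(y',\mathcal W_1)\le\kappa\,\tan\angle_H(y,\mathcal W_1),\qquad \kappa=\prod_{j=1}^{k-1}\frac{\mu_2-\mu_{m+1-j}}{\mu_1-\mu_{m+1-j}}. \tag{3.3}$$

*The factor $\kappa$ is best possible. If $k<m$, the quotient of the two tangents comes arbitrarily close to $\kappa$ for suitable $y$ in the invariant subspace belonging to $\mu_1,\mu_2,\mu_{m-k+2},\dots,\mu_m$.*

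**Remark.** The formula for the factor in (3.2) is undefined for $i=m-1$, and the one in (3.3) is undefined for $k>m$. In these cases we define the factor to be zero, and the proof covers them. Thus for all $k\ge m$ both sides of (3.3) vanish.

Sections 3.1–3.3 treat the three parts, which are independent of each other.

### 3.1. Proof of the strict monotonicity (3.1)

*Proof.* We have $\mu(y)=\sum_j\theta_j\|v_j\|^2/\sum_j\|v_j\|^2\le\theta_1=\mu(y')$. Equality forces $v_j=0$ whenever $\theta_j<\theta_1$. Then (2.1) with $f(t)=t$ gives $Hy=\theta_1y$, so that $\mathcal K$ is $H$-invariant. □

### 3.2. Proof of the Ritz value estimate (3.2)

The Chebyshev test vector and the splitting of the spectrum at the index $i$ are those of [3, 7]. We insert this vector directly into the quadratic form of $H-\theta_1I$, which is nonpositive on $\mathcal K$.

*Proof.* Put $\alpha=\mu(y)$ and $c_j=(\mu_j-\alpha)\|w_j\|^2$. These numbers have sum zero. They are nonnegative for $j\le i$ and nonpositive for $j>i$. They do not all vanish, since $\alpha$ is not an eigenvalue. Hence

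$$S:=\sum_{j\le i}c_j=-\sum_{j>i}c_j>0 .$$

If $\theta_1\ge\mu_i$, then the left side of (3.2) is nonpositive and we are done. This always occurs for $i=m-1$, since $(H-\mu_mI)y$ is then a nonzero vector of $\mathcal K$ orthogonal to $\mathcal W_m$.

So let $i<m-1$ and $\alpha\le\theta_1<\mu_i$. Define

$$f(t)=T_{k-1}\Big(1+2\,\frac{t-\mu_{i+1}}{\mu_{i+1}-\mu_m}\Big),\qquad h(t)=\frac{t-\theta_1}{t-\alpha}=1-\frac{\theta_1-\alpha}{t-\alpha}.$$

The function $h$ is positive and nondecreasing on each of the intervals $(-\infty,\mu_{i+1}]$ and $[\mu_i,\infty)$. Moreover, $f(\mu_j)^2\ge f(\mu_i)^2$ for $j\le i$, and $f(\mu_j)^2\le1$ for $j>i$. For $u=f(H)y\in\mathcal K$ it follows that

$$0\ \ge\ \big(u,(H-\theta_1I)u\big)=\sum_{j=1}^m f(\mu_j)^2\,h(\mu_j)\,c_j\ \ge\ \big(f(\mu_i)^2h(\mu_i)-h(\mu_{i+1})\big)\,S .$$

Thus $h(\mu_i)/h(\mu_{i+1})\le f(\mu_i)^{-2}=T_{k-1}^{-2}(1+2\gamma_i)$, which is (3.2). □

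### 3.3. Proof of the Ritz vector estimate (3.3)

The Ritz vector results from $k-1$ power steps whose shifts are the other Ritz values. This is well known and underlies the exact shifts of Sorensen [10]. We show that it is at least as close to $\mathcal W_1$ as the power iterate whose shifts are the $k-1$ smallest distinct eigenvalues. Polynomials with the latter zeros are familiar from the analysis of conjugate gradients, see [3, §1.5]. A related polynomial, with auxiliary Ritz values as zeros, occurs in [7]. The step that shortens the proof is (3.6).

*Proof.* The assumption means that $w_1\ne0$. If $d<k$, then $\mathcal K$ is $H$-invariant. It then contains $f(H)y$ for every polynomial $f$, and in particular it contains $w_1$. Hence $\mu(y')=\mu_1$ and $y'\in\mathcal W_1$, which gives (3.3).

Now let $d=k$. Choose unit vectors $z_j\in\mathcal W_j$ with $w_j\in\operatorname{span}\{z_j\}$. The space $\operatorname{span}\{z_1,\dots,z_m\}$ contains $\mathcal K$, and $H$ has the simple eigenvalues $\mu_1,\dots,\mu_m$ on it. Therefore $k\le m$, and Cauchy's theorem gives

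$$\theta_j\ge\sigma_j:=\mu_{m-k+j},\qquad j=2,\dots,k. \tag{3.4}$$

By (2.1),

$$\prod_{j=2}^k(H-\theta_jI)\,y=\prod_{j=2}^k(\theta_1-\theta_j)\,v_1 .$$

The left side is nonzero because $y,\dots,H^{k-1}y$ are linearly independent. Hence $\mu_1\ge\theta_1>\theta_2$, and $y'$ is a multiple of this vector. Define

$$q(t)=\prod_{j=2}^k\frac{t-\theta_j}{\mu_1-\theta_j},\qquad p(t)=\prod_{j=2}^k\frac{t-\sigma_j}{\mu_1-\sigma_j}, \tag{3.5}$$

and scale $y'$ so that $y'=q(H)y=q(\theta_1)v_1$.

The function $s\mapsto(\theta_1-s)/(\mu_1-s)$ is positive and nonincreasing for $s<\theta_1$. So (3.4) implies $0<q(\theta_1)\le p(\theta_1)$, and the Ritz vector expansion in (2.1) yields

$$\|y'\|_H^2=q(\theta_1)^2\|v_1\|_H^2\ \le\ \sum_{j=1}^kp(\theta_j)^2\|v_j\|_H^2=\|p(H)y\|_H^2 . \tag{3.6}$$

Since $q(\mu_1)=p(\mu_1)=1$, the vectors $y$, $y'$ and $p(H)y$ all have the component $w_1$ in $\mathcal W_1$. The polynomial $p$ vanishes at $\mu_{m-k+2},\dots,\mu_m$ and increases to the right of these zeros. Thus $0\le p(\mu_j)\le p(\mu_2)=\kappa$ for $j\ge2$. Subtract $\|w_1\|_H^2$ from (3.6) and use the eigenvector expansion:

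$$\|y'-w_1\|_H^2\ \le\ \sum_{j=2}^mp(\mu_j)^2\|w_j\|_H^2\ \le\ \kappa^2\,\|y-w_1\|_H^2 . \tag{3.7}$$

Division by $\|w_1\|_H^2$ gives the square of (3.3). □

*Proof of the sharpness.* Let $k<m$. Take unit vectors $z_j\in\mathcal W_j$, fix $\delta>0$, and put

$$y=\varepsilon z_1+z,\qquad z=z_2+\delta\,(z_{m-k+2}+\dots+z_m).$$

For $\varepsilon=0$, the vector $y$ has nonzero components for exactly $k$ distinct eigenvalues. Hence $Y=[y,Hy,\dots,H^{k-1}y]$ has rank $k$, its range is invariant, and the Ritz values are $\mu_2>\sigma_2>\dots>\sigma_k$. The Ritz values are the eigenvalues of the pair $(Y^THY,\,Y^TY)$, so they are continuous at $\varepsilon=0$. Therefore $q\to p$ as $\varepsilon\downarrow0$. Since $p(H)z=\kappa z_2$,

$$\frac{\tan\angle_H(y',\mathcal W_1)}{\tan\angle_H(y,\mathcal W_1)}=\frac{\|q(H)z\|_H}{\|z\|_H}\ \longrightarrow\ \kappa\,\frac{\|z_2\|_H}{\|z\|_H}.$$

This limit tends to $\kappa$ as $\delta\downarrow0$. The proof of Theorem 3.1 is complete. □

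**Remark** (other error measures). Let $H$ be merely symmetric, with $m\ge2$ and $w_1\neq0$, and let $G=aI+bH$ be positive semidefinite. Both sums in (2.1) are $G$-orthogonal, so (3.6) and (3.7) also hold in the seminorm $\|\cdot\|_G$. The choice $G=I$ gives (3.3) for Euclidean angles, as noted in [7]. The choice $G=\mu_1I-H$ gives

$$\frac{\mu_1-\mu(y')}{\cos^2\angle(y',\mathcal W_1)}\le\kappa^2\,\frac{\mu_1-\mu(y)}{\cos^2\angle(y,\mathcal W_1)} .$$

Because $\kappa\le\big((\mu_2-\mu_m)/(\mu_1-\mu_m)\big)^{k-1}$, both inequalities (1.3.4) of [3, Theorem 1.3.1] carry over from steepest ascent to the Lanczos method, as conjectured in [3, §1.4]. We make no claim about the other assertions of that theorem.

### 3.4. The estimates for the generalized eigenvalue problem

**Theorem 3.2** ([7, Theorem 3.5]). *Let $A$ and $M$ be symmetric and positive definite, let $x\ne0$ and $k\ge2$, and let $x'$ minimize $\rho$ in (1.2). Form the factors of Theorem 3.1 with $\mu_j=\lambda_j^{-1}$.*

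*(i) Unless (1.2) is invariant under $A^{-1}M$, we have $\rho(x')<\rho(x)$.*

*(ii) For $\lambda_i<\rho(x)<\lambda_{i+1}$,*

$$\frac{\rho(x')-\lambda_i}{\lambda_{i+1}-\rho(x')}\le T_{k-1}^{-2}(1+2\gamma_i)\,\frac{\rho(x)-\lambda_i}{\lambda_{i+1}-\rho(x)} .$$

*(iii) For $x$ not $M$-orthogonal to the eigenspace $\mathcal E_1$ of $\lambda_1$,*

$$\tan\angle_M(x',\mathcal E_1)\le\kappa\tan\angle_M(x,\mathcal E_1),$$

*and $\kappa$ is best possible.*

*Proof.* Apply Theorem 3.1 with the substitution of Section 1.2. It gives $\angle_H(y,\mathcal W_1)=\angle_M(x,\mathcal E_1)$ and

$$\frac{\mu_i-\mu(y)}{\mu(y)-\mu_{i+1}}=\frac{\lambda_{i+1}}{\lambda_i}\cdot\frac{\rho(x)-\lambda_i}{\lambda_{i+1}-\rho(x)},$$

and likewise for $y'$ and $x'$. The factor $\lambda_{i+1}/\lambda_i$ cancels in (3.2). □

## 4. A numerical example

A calculation by hand shows why the choice of basis in (3.6) matters. Let $H=\operatorname{diag}(5,3,1)$, $y=(1,\sqrt6,1)^T$ and $k=2$. The Ritz values are $4$ and $2$, so that $q(t)=(t-2)/3$, $p(t)=(t-1)/4$ and $\kappa=1/2$.

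| $t$ | $\mu_1=5$ | $\mu_2=3$ | $\mu_3=1$ | $\theta_1=4$ | $\theta_2=2$ |
|---|---|---|---|---|---|
| $q(t)$ | $1$ | $1/3$ | $-1/3$ | $2/3$ | $0$ |
| $p(t)$ | $1$ | $1/2$ | $0$ | $3/4$ | $1/4$ |

The inequality $q^2\le p^2$ fails at $\mu_3$, so the eigenvector expansions cannot be compared term by term. It holds at both Ritz values. After division by $\|w_1\|_H^2=5$, the chain (3.7) reads $19/45\le9/10\le19/20$.

## 5. Conclusion

The theorem of Neymeyr and Zhou follows at full strength from the two expansions (2.1), Cauchy's interlacing theorem and elementary properties of Chebyshev polynomials. The proof also explains the product in the Ritz vector estimate. It is the contraction factor of the power method shifted by the $k-1$ smallest distinct eigenvalues of $H$. The Rayleigh-Ritz procedure never yields a larger angle to $\mathcal W_1$ than this method does, and in the limit case that proves sharpness it selects exactly these shifts.
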